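\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}\newcommand{\Lo}{\text{\L{}}}
\newcommand{\CX}{\mathcal X}\newcommand{\QQ}{\mathcal Q}\newcommand{\TT}{\mathcal T}
\newcommand{\FF}{\mathcal F}\newcommand{\JJ}{\mathcal J}\newcommand{\GG}{\mathsf G}
\newcommand{\bd}{\mathbf d}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}
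\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\td}{td}\DeclareMathOperator{\slope}{sl}
\numberwithin{equation}{section}
\title{Sharp {\L}ojasiewicz exponents and dimension-free moment--SOS rates\\
with correlative sparsity via circuits and gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper shows how correlative sparsity controls the {\L}ojasiewicz exponent $\Lo$ of a polynomial system, on which the convergence rates of sparse moment--SOS hierarchies depend. The known general bounds on $1/\Lo$ are exponential in the number of variables. We prove that for systems of degree $d$ and treedepth $\tau$, the worst case of $1/\Lo$ lies between $d^{2^\tau-1}$ and $(12d)^{2^\tau-1}$, whatever the numbers of variables and constraints. For two-variable constraints on any given graph, the same bounds hold with $2^\tau-1$ replaced by the number of vertices of a longest path. The main tool is an exact localization: the slope of the residual is attained on a subsystem whose variables span the line graph of a tree. This answers a question of Tran and Toh. For bounded treedepth we then obtain the Hausdorff rate $O((\log r/r)^{\Lo})$ for the sparse quadratic module, with a constant that depends on the number of variables only through the constant of the error bound. On graph classes closed under subgraphs, bounded treedepth is also necessary for both conclusions. The upper bounds extend to polynomial matrix constraints.
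\end{abstract}

\section{Introduction}
Let $\bx=(x_1,\ldots,x_n)$, and consider the polynomial optimization problem
\begin{equation}\tag{POP}\label{eq:POP}
 f_{\min}=\min_{\bx\in\CX}f(\bx),\qquad
 \CX=\{\bx\in[0,1]^n:g_j(\bx)\ge0,\ h_l(\bx)=0\ \text{for all }j,l\}\ne\varnothing,
\end{equation}
with finitely many constraints of degree at most $d$. Infeasibility is measured by the residual $\rho=\max_{j,l}\{0,-g_j,|h_l|\}$. The {\L}ojasiewicz inequality~\cite[Corollary~2.6.7]{bcr} provides $c>0$ and $0<\Lo\le1$ with
\begin{equation}\label{eq:EB}
 \dist(\bx,\CX)\le c\,\rho(\bx)^{\Lo}\qquad(\bx\in[0,1]^n).
\end{equation}

Under correlative sparsity, every constraint and every term of $f$ involves only the variables of one of the cliques $I_1,\ldots,I_m$ of a clique tree. The sparse moment--SOS hierarchy then uses matrices whose sizes depend on the order $r$ and the width $w=\max_a|I_a|$, but not on $n$. Tran and Toh~\cite{tt} proved that its Hausdorff error $\bd_{k,r}$ on moments of degree at most $k$ is $O(r^{-\Lo})$ for the preordering, and the same up to logarithms for the quadratic module.

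The exponent in that rate belongs to the whole system. General theory only guarantees $\Lo\ge d^{-O(n)}$, so the number of variables, which sparsity removed from the matrix sizes, returns in the exponent. It also enters the constants. Tran and Toh point out both facts, and they conclude by asking how the global exponent is controlled by local geometry~\cite[Sections~5.2 and~7]{tt}. We answer this question, and we identify the sparsity patterns on which the exponent and the convergence rate are free of the dimension.

\subsection{Related work}
Koll\'ar~\cite{kollar} proved $1/\Lo\le(2d)^n$ at an isolated solution, and a classical chain of $d$th powers gives $1/\Lo=d^n$. D'Acunto and Kurdyka~\cite{dk} made the gradient inequality effective, and Kurdyka and Spodzieja~\cite{ks} deduced $1/\Lo\le d(6d-3)^{n-1}$ for real algebraic sets. Li et al.~\cite{lmp} treated inequality systems through the slope of a maximum of polynomials. Basu and Mohammad-Nezhad~\cite{bmn} obtained bounds that are independent of the number of constraints. All these bounds grow at least exponentially with $n$, and none uses the sparsity graph.

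The sparse hierarchy is due to Waki et al.~\cite{waki}, and its convergence to Lasserre~\cite{lasserre}. Polynomial rates were studied by Korda et al.~\cite{korda} and then in~\cite{tt}, whose gluing-and-projection scheme we use. Blomenhofer et al.~\cite{optimal} announced that the dense hierarchy has error $O((\log r)^4/r^2)$ regardless of $\Lo$. No rate of this kind holds for the sparse hierarchy (Example~\ref{ex:powers}), so the exponent remains essential there.

Several of our tools have known sources. Deriving error bounds from slopes is standard~\cite{aze,lmp}. Circuits, that is, minimally dependent families of vectors, were brought into optimization by Rockafellar~\cite{rock}. The fact that bounded depth forces small circuits is known from matroid theory and integer programming~\cite{kardos,chan}, and the tree in Lemma~\ref{lem:circuit} is a linear-algebraic form of a theorem of Lov\'asz~\cite{lovasz}. Following a curve of least slope is the idea of~\cite{dk}; our degree count uses a deformation of the kind found in~\cite{jpt}. The passage from the preordering of a larger cube to the quadratic module follows Baldi and Slot~\cite{bs}.

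\subsection{Contributions}
Let $\GG$ be a graph on the variables in which the variables of each constraint are pairwise adjacent. Let $E(\GG,d)$ be the worst case of $1/\Lo$ over all such systems of degree at most $d$. Write $\lp(\GG)$ for the number of vertices of a longest path. Write $\kappa(\GG)$ for the largest number of vertices of a subgraph that is the line graph of a tree.

\paragraph{Localization and transfer of error bounds.}
Lemma~\ref{lem:local} shows that at every point the slope of the whole system equals the slope of a subsystem with at most $\kappa(\GG)$ variables and $\kappa(\GG)+1$ constraints. By Theorem~\ref{thm:transfer}, a common slope inequality for these subsystems gives~\eqref{eq:EB} with the same exponent. The constant in this transfer does not involve $n$.

\paragraph{Sharp {\L}ojasiewicz exponents.}
Our main result, Theorem~\ref{thm:main}, is
\[
 d^{\lp(\GG)}\le E(\GG,d)\le(12d)^{\kappa(\GG)} .
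\]
Table~\ref{tab} lists its consequences. In the first two rows, the bounds differ only by the factor $12$ in the base. For an arbitrary graph, duplicating each variable creates a path with $2\kappa(\GG)$ vertices. Up to this duplication, long paths are therefore the only source of small exponents. For instance, in a stochastic program with a fixed number of stages and of variables per stage, $\Lo$ is bounded below independently of the number of scenarios. The earlier bounds decay exponentially in that number.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{The worst case of $1/\Lo$ for constraints of degree at most $d$.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
Sparsity pattern & Lower bound & Upper bound\\
\midrule
Treedepth at most $\tau$ & $d^{2^\tau-1}$ & $(12d)^{2^\tau-1}$\\
Any given graph $\GG$, two variables per constraint & $d^{\lp(\GG)}$ & $(12d)^{\lp(\GG)}$\\
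Clique tree of width $w\ge2$ and depth $\omega$ & $d^{(w-1)^{\omega+1}}$ & $(12d)^{(w+1)^{\omega+1}}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dimension-free rates on compact sets.}
For normalized constraints of treedepth $\tau$ that satisfy~\eqref{eq:EB}, Theorem~\ref{thm:rate} gives
\[
 \bd_{k,r}\le C(w,d,k)\,(1+c)
 \left(\frac{\min\{\log_2(2m),\ \tau\log_2(2r)\}}{r}\right)^{\Lo}
\]
for the quadratic module and for the preordering. For bounded integer coefficients and bounded treedepth, neither the exponent nor the constant depends on $n$ (Corollary~\ref{cor:free}). On paths, the order must grow like $\log n$ even when $\Lo=1$ and $c$ is an absolute constant. Theorem~\ref{thm:dichotomy} concludes that bounded treedepth is necessary and sufficient for dimension-free convergence under constraints. On the hypercube, by contrast, bounded width is enough~\cite[Corollary~4.2]{tt}.

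\paragraph{Polynomial matrix constraints.}
For matrix inequalities of size $p$, Theorem~\ref{thm:matrix} gives $1/\Lo\le(12pd)^{\kappa(\GG)}$ and the same rate for the matrix quadratic module.

Section~\ref{sec:prelim} contains the definitions and the results we quote. Section~\ref{sec:local} proves the localization lemmas, and Section~\ref{sec:exponent} derives the exponent bounds. Section~\ref{sec:rates} treats convergence rates, and Section~\ref{sec:matrix} treats matrix constraints.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We put $[n]=\{1,\ldots,n\}$. The standard simplex indexed by a finite set $J$ is $\Delta_J$, and the $\be_i$ are coordinate vectors. For a polynomial $P$, $\norm P_1$ is the sum of the absolute values of its coefficients. Distances between points are taken in the maximum norm. For a fixed system, other norms for the distance or the residual change $c$ but not $\Lo$.

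\subsection{Sparsity graphs and worst-case exponents}
A graph $\GG$ on $[n]$ \emph{carries} a system if the variables of each constraint form a clique of $\GG$. We let $E(\GG,d)$ be the infimum of the numbers $E\ge1$ such that every feasible system of degree at most $d$ carried by $\GG$ satisfies~\eqref{eq:EB} with $\Lo=1/E$ and some $c$.

An \emph{elimination forest} of $\GG$ is a rooted forest on $[n]$ in which every edge of $\GG$ joins a vertex to one of its ancestors. Its height is the largest number of vertices on a path from a root. The \emph{treedepth} $\td(\GG)$ is the least such height; see~\cite{nom}. Depth-first search gives $\td(\GG)\le\lp(\GG)$. Repeated bisection shows that the path on $2^\tau-1$ vertices has treedepth at most $\tau$. The graph $\GG^{(2)}$ has two adjacent copies of each vertex of $\GG$, with copies of adjacent vertices adjacent.

A \emph{clique tree} is a rooted tree of sets $I_1,\ldots,I_m$ covering $[n]$, such that the sets containing any given variable form a subtree. Its width is $w=\max_a|I_a|$. Its depth $\omega$ is the largest number of edges on a path from the root. It is a clique tree \emph{for} $\GG$ if every edge of $\GG$ lies in some $I_a$.

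\subsection{Sparse hierarchies and Hausdorff distances}
We use the hierarchy of~\cite[Section~2]{tt}. Fix a clique tree, and assign each constraint to a clique containing its variables. Let $\rho_a$ be the residual of the constraints assigned to $I_a$, so that $\rho=\max_a\rho_a$. Throughout, $2r\ge\max\{d,k\}$.

The cone $\QQ_{a,2r}$ consists of the sums of terms $\sigma g$ of degree at most $2r$. Here $\sigma$ is a sum of squares in $\bx_{I_a}$, and $g$ is $1$, an assigned $g_j$, or a box generator $x_i(1-x_i)$ with $i\in I_a$. The preordering $\TT_{a,2r}$ also admits products of these generators. The space $\JJ_{a,2r}$ is spanned by the multiples of degree at most $2r$ of the assigned $h_l$ in $\R[\bx_{I_a}]$.

For $\mathcal C\in\{\QQ,\TT\}$, an element $\by$ of $\FF_r^{\mathcal C}$ is a family of linear functionals $\ell_a$ on the polynomials of degree at most $2r$ in $\bx_{I_a}$, with
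\[
 \ell_a(1)=1,\qquad \ell_a(\mathcal C_{a,2r})\ge0,\qquad \ell_a(\JJ_{a,2r})=0,
\]
such that any two of them agree on the polynomials in their common variables. Let $A_k$ be the set of exponents of degree at most $k$ that are supported in a clique, and put $y_\alpha=\ell_a(\bx^\alpha)$. The Hausdorff error is
\[
 \bd_{k,r}^{\mathcal C}=\sup_{\by\in\FF_r^{\mathcal C}}\ \inf_{\mu}\ \max_{\alpha\in A_k}
 \Big|y_\alpha-\int\bx^\alpha\,d\mu\Big|,
\]
where $\mu$ ranges over the probability measures on $\CX$. Clearly $\bd_{k,r}^{\TT}\le\bd_{k,r}^{\QQ}$. If $f$ is supported in $A_k$, the order-$r$ relaxation of~\eqref{eq:POP} has error at most $\norm f_1\bd_{k,r}^{\mathcal C}$.

We need three facts from~\cite[Lemma~A.1 with its proof, and Corollary~3.2]{tt}.
\begin{itemize}
\item[(F1)] If $P\in\R[\bx_{I_a}]$ has degree at most $2j$, then $\norm P_1+P\in\QQ_{a,2j}$. In particular $|y_\alpha|\le1$.
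\item[(F2)] If $\deg P\le r$, then $|\ell_a(P)|$ is at most the $\ell^1$ norm of the coefficients of $P$ in the Chebyshev basis of $[0,1]^{I_a}$. There are at most $2^{w+\deg P}$ such coefficients, each bounded by $2^w\max|P|$. Hence $|\ell_a(P)|\le2^{2w+\deg P}\max_{[0,1]^{I_a}}|P|$.
\item[(F3)] Compactly supported probability measures on the cliques, with equal marginals on the intersections of adjacent cliques, are the marginals of one probability measure.
\end{itemize}

\subsection{Two algebraic facts}
\begin{itemize}
\item[(B)] \emph{Bihomogeneous B\'ezout bound}~\cite{ms}. Consider $n_1+n_2$ polynomial equations over an algebraically closed field of characteristic zero, in two groups of $n_1$ and $n_2$ variables. Suppose that the $l$th equation has degrees at most $(d_l,e_l)$ in the two groups. Then the number of isolated solutions is at most the coefficient of $A^{n_1}B^{n_2}$ in $\prod_l(d_lA+e_lB)$.
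\item[(P)] \emph{Puiseux expansion}. Let $\xi$ be a bounded semialgebraic function on $(0,t_1)$ with $Q(t,\xi(t))=0$, where $Q\in\R[t,X]$ is nonzero and $\deg_XQ\le E$. Then near $0$, $\xi$ is a convergent power series in $t^{1/e}$ for some integer $e\le E$. In particular $\xi'(t)=O(t^{1/E-1})$.
\end{itemize}
We also use the standard selection and monotonicity theorems of semialgebraic geometry~\cite{bcr}.

\section{Localization lemmas and transfer of error bounds}\label{sec:local}
We first describe the circuits of sparse vectors. We then show that the slope of a system is attained on a circuit, and we deduce a local-to-global principle for~\eqref{eq:EB}.

\subsection{Circuits of sparse vectors}
\begin{definition}
A set $W\subseteq[n]$ is \emph{linked} in $\GG$ if the edges of some tree can be labelled bijectively by $W$ so that edges with a common endpoint have labels adjacent in $\GG$. The empty set is linked. The largest size of a linked set is $\kappa(\GG)$.
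\end{definition}

\begin{lemma}\label{lem:kappa}
We have $\lp(\GG)\le\kappa(\GG)\le\min\{\tfrac12\lp(\GG^{(2)}),\,2^{\td(\GG)}-1\}$. If there is a clique tree for $\GG$ of width $w$ and depth $\omega$, then $\kappa(\GG)\le(w+1)^{\omega+1}-1$.
\end{lemma}
\begin{proof}
The vertex set of a path is linked. Now let $W\ne\varnothing$ be linked through a tree $T$. A walk around $T$ traverses every edge twice. Using the two copies of a label for its two traversals gives a path on $2|W|$ vertices in $\GG^{(2)}$.

The set $W$ is connected in $\GG$. In an elimination forest it therefore has an element $i$ that is an ancestor of all its other elements. Deleting the edge labelled $i$ from $T$ leaves two linked sets of proper descendants of $i$. Induction on the height $\tau$ gives $|W|\le1+2(2^{\tau-1}-1)$.

Finally, suppose that all cliques meeting $W$ lie in a subtree with root $I_a$ and depth $h$. Deleting the edges labelled by $W\cap I_a$ leaves at most $w+1$ linked sets. The cliques meeting one of these sets form a connected subtree that avoids $I_a$, so they lie in the subtree of a single child. Induction on $h$ gives $|W|\le w+(w+1)((w+1)^h-1)=(w+1)^{h+1}-1$.
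\end{proof}

\begin{lemma}[Circuits are linked]\label{lem:circuit}
Let $\ba_1,\ldots,\ba_q\in\R^n$ be a minimally linearly dependent family. Suppose that each $\ba_j$ is supported in a clique $V_j$ of $\GG$. Then $W=\bigcup_jV_j$ is linked, and $q\le|W|+1$. If all $|V_j|\le2$, then $|W|\le\lp(\GG)$.
\end{lemma}
\begin{proof}
Rescale the vectors by nonzero factors so that $\sum_j\ba_j=0$. The matrix with rows $\ba_j$ has rank $q-1$, and its columns lie in $H=\{\bv\in\R^q:\sum_jv_j=0\}$. Choose $q-1$ columns that form a basis of $H$.

Column $i$ has sum zero and is supported in $\{j:i\in V_j\}$. It is therefore a linear combination of differences $\be_j-\be_{j'}$ with $i\in V_j\cap V_{j'}$. Expand the determinant on $H$ of the chosen columns by multilinearity. Some term is nonzero, so we can select one such difference for each chosen column and still have a basis of $H$. The selected pairs $\{j,j'\}$ then form a spanning tree on $[q]$. Label each pair by its column. The labels are distinct elements of $W$, so $q-1\le|W|$.

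For every unused $i\in W$, attach a pendant edge labelled $i$ to a node $j$ with $i\in V_j$. All labels at node $j$ lie in the clique $V_j$, so $W$ is linked. If all $|V_j|\le2$, the tree is a path, and its labels form a path of $\GG$.
\end{proof}

\subsection{The main localization lemma}
Let $\GG$ carry the system. List the functions $-g_j$, $\pm h_l$, $-x_i$ and $x_i-1$ as $\phi_1,\ldots,\phi_M$, and put $\phi=\max_j\phi_j$. Then $\CX=\{\bx\in\R^n:\phi(\bx)\le0\}$, and $\rho=\max\{\phi,0\}$ on the cube. For nonempty $J\subseteq[M]$, define the \emph{slope}
\begin{equation}\label{eq:slope}
 \slope_J(\bx)=\min_{\lambda\in\Delta_J}\Big\lVert\sum_{j\in J}\lambda_j\nabla\phi_j(\bx)\Big\rVert_1
 =-\min_{\norm\bv_\infty\le1}\ \max_{j\in J}\,\langle\nabla\phi_j(\bx),\bv\rangle .
\end{equation}
The two expressions agree by the minimax theorem.

In this section and the next, put $\kappa=\lp(\GG)$ if every constraint has at most two variables, and $\kappa=\kappa(\GG)$ otherwise. A nonempty set $J$ is \emph{small} if $|J|\le\kappa+1$ and the functions $\phi_j$, $j\in J$, involve at most $\kappa$ variables in total.

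\begin{lemma}[Localization of the slope]\label{lem:local}
For every $\bx\in\R^n$ and every nonempty $A\subseteq[M]$, there is a small $J\subseteq A$ with $\slope_J(\bx)=\slope_A(\bx)$.
\end{lemma}
\begin{proof}
Put $\ba_j=\nabla\phi_j(\bx)$. The number $\slope_A(\bx)$ is the value of the linear program
\[
 \min\Big\{\sum_i(u_i^++u_i^-):\ \sum_{j\in A}\lambda_j\ba_j+\sum_i(u_i^+-u_i^-)\be_i=0,\quad
 \sum_{j\in A}\lambda_j=1,\quad \lambda,\bu^\pm\ge0\Big\}.
\]
Take a basic optimal solution. The columns $(\ba_j,1)$ and $(\pm\be_i,0)$ of its positive variables are linearly independent. After their last coordinate is deleted, their space of linear dependencies has dimension at most one. The solution itself is a dependency with no zero entry. Hence these vectors $\ba_j$ and $\pm\be_i$ are minimally dependent.

Apply Lemma~\ref{lem:circuit}, using the variables of $\phi_j$ as the clique of $\ba_j$ and $\{i\}$ as the clique of $\pm\be_i$. It shows that $J=\{j:\lambda_j>0\}$ is small. The optimal solution gives $\slope_J\le\slope_A$, and $J\subseteq A$ gives the reverse inequality.
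\end{proof}

The number $\kappa(\GG)+1$ is optimal for every graph. To see this, orient the tree of a largest linked set, regard the variables as flows on its edges, and take the net outflow at each node as a constraint. These $\kappa(\GG)+1$ linear functions sum to zero, so their slope vanishes. Every proper subfamily is independent and has positive slope.

\subsection{Transferring local regularity}
\begin{theorem}[Local-to-global principle]\label{thm:transfer}
Let $\gamma>0$ and $\Lo,t_0\in(0,1]$. Suppose that every small $J$ satisfies
\begin{equation}\label{eq:reg}
 \slope_J(\bx)\ge\gamma\,t^{1-\Lo}
 \quad\text{whenever }\bx\in[-1,2]^n,\ 0<t\le t_0,\ \text{and }\phi_j(\bx)=t\text{ for all }j\in J.
\end{equation}
Then~\eqref{eq:EB} holds with this $\Lo$ and with $c=\max\{1/(\gamma\Lo),\,t_0^{-\Lo}\}$.
\end{theorem}
\begin{proof}
Let $\bx\in[0,1]^n$. If $\rho(\bx)>t_0$, use $\dist(\bx,\CX)\le1$. Otherwise fix $0<\beta<\gamma\Lo$, and let $\bz$ minimize the coercive function
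\[
 \max\{\phi(\bz),0\}^{\Lo}+\beta\norm{\bz-\bx}_\infty
\]
over $\R^n$. Comparison with $\bx$ gives $\norm{\bz-\bx}_\infty\le\rho(\bx)^{\Lo}/\beta$ and $\phi(\bz)\le t_0\le1$. In particular $\bz\in[-1,2]^n$.

Suppose that $t=\phi(\bz)>0$, and let $A=\{j:\phi_j(\bz)=t\}$. Lemma~\ref{lem:local} and~\eqref{eq:reg} give $\slope_A(\bz)\ge\gamma t^{1-\Lo}$. By~\eqref{eq:slope}, there is a direction of norm at most one in which the one-sided derivative of $\phi^{\Lo}$ at $\bz$ is at most $-\gamma\Lo<-\beta$. This contradicts minimality. Hence $\bz\in\CX$, and letting $\beta\uparrow\gamma\Lo$ finishes the proof.
\end{proof}

Each condition~\eqref{eq:reg} concerns at most $\kappa$ variables. The argument uses only that the constraints are continuously differentiable.

\section{{\L}ojasiewicz exponents with correlative sparsity}\label{sec:exponent}
It remains to verify~\eqref{eq:reg} for polynomials. One could apply the gradient inequality of~\cite{dk} to $\sum_j\lambda_j\phi_j$, but this counts the multipliers as variables and gives about $(3d)^{2\kappa}$. To reach the correct power of $d$, we use that the multipliers occur with bounded degree.

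\subsection{A slope inequality in few variables}
\begin{proposition}\label{prop:few}
Let $\phi_1,\ldots,\phi_q\in\R[x_1,\ldots,x_N]$ have degree at most $d$, where $q\le N+1$, and put $E=(12d)^N$. There are $\gamma,t_0>0$ such that $\slope_{[q]}(\bx)\ge\gamma t^{1-1/E}$ whenever $\bx\in[-1,2]^N$ and $\phi_1(\bx)=\cdots=\phi_q(\bx)=t\in(0,t_0]$.
\end{proposition}
\begin{proof}
Write $\bz=(\bx,\lambda)$ for a point of the polytope $\Pi=[-1,2]^N\times\Delta_{[q]}$, and set
\[
 S(\bz)=\Big\lVert\sum_j\lambda_j\nabla\phi_j(\bx)\Big\rVert_2^2,\qquad
 Z_t=\{\bz\in\Pi:\phi_j(\bx)=t\text{ for all }j\}.
\]
Since $\norm\cdot_1\ge\norm\cdot_2$, it suffices to bound $\min_{Z_t}S^{1/2}$ from below. The set of $t$ with $Z_t\ne\varnothing$ is semialgebraic. We may assume that it contains an interval $(0,t_1)$, since otherwise the assertion is vacuous for small $t_0$. We shall find a curve of minimizers whose $\bx$-coordinates have algebraic degree at most $E$ over $\R(t)$.

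\emph{Step 1: algebraic relations on the faces.} Consider the penalty function
\[
 F(\bz;t,\eta)=\sum_j(\phi_j(\bx)-t)^2+\eta S(\bz).
\]
A face $\Phi$ of $\Pi$ is the product of a face of the cube, of dimension $n_1\le N$, and a face of the simplex, of dimension $n_2\le N$. Choose affine coordinates $\bu=(\bu',\bu'')$ on these two factors. Regard the components of $\nabla_\bu F$ as polynomials in $\bu$ over $\mathbb K=\R(t,\eta)$. The first $n_1$ components have degrees at most $(2d,2)$ in $(\bu',\bu'')$, and the other $n_2$ have degrees at most $(2d,1)$. The number in (B) is thus the coefficient of $A^{n_1}B^{n_2}$ in
\[
 (2dA+2B)^{n_1}(2dA+B)^{n_2}.
\]
Evaluation at $A=1/(2d)$ and $B=1$ bounds this coefficient by $(6d)^{n_1}2^{n_2}\le E$.

We claim that for each $i\in[N]$ there is a nonzero real polynomial $P_{\Phi,i}(t,\eta,\by,X)$ with
\begin{equation}\label{eq:relation}
 \deg_XP_{\Phi,i}\le E,\qquad P_{\Phi,i}(t,\eta,\nabla_\bu F,x_i)=0\quad\text{identically in }(t,\eta,\bu).
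\end{equation}
If the components of $\nabla_\bu F$ are algebraically dependent over $\mathbb K$, take a relation among them. If they are independent, the field extension $\mathbb K(\bu)/\mathbb K(\nabla_\bu F)$ is finite. Its degree is the number of points in a generic fibre of $\nabla_\bu F$ over the algebraic closure of $\mathbb K$, which is at most $E$ by (B). Take the minimal polynomial of $x_i$. In either case, clearing denominators gives~\eqref{eq:relation}.

\emph{Step 2: passage to the limit.} For $\ba\in\R^{N+q}$, let $\ba_\Phi$ be the gradient of $\langle\ba,\bz\rangle$ in the coordinates $\bu$. The linear map $\ba\mapsto\ba_\Phi$ is onto. For a generic $\ba$, which we now fix, none of the finitely many polynomials $P_{\Phi,i}(t,\eta,\eta^2\ba_\Phi,X)$ is zero. Divide each of them by the largest power of $\eta$ that divides it, and then set $\eta=0$. This gives nonzero polynomials $Q_{\Phi,i}(t,X)$ of degree at most $E$ in $X$.

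Fix $t\in(0,t_1)$. For $\eta>0$, let $\bz_\eta$ minimize $F-\eta^2\langle\ba,\bz\rangle$ over $\Pi$. Along a sequence $\eta\downarrow0$, the points $\bz_\eta$ lie in the relative interior of one face $\Phi$ and converge to a point $\bz=(\bx,\lambda)$. Comparison with a minimizer of $S$ on $Z_t$ gives
\[
 \sum_j(\phi_j(\bx_\eta)-t)^2+\eta S(\bz_\eta)\le\eta\min_{Z_t}S+O(\eta^2).
\]
Hence $\bz$ belongs to $Z_t$ and minimizes $S$ there. Stationarity on $\Phi$ gives $\nabla_\bu F(\bz_\eta;t,\eta)=\eta^2\ba_\Phi$. Insert this into~\eqref{eq:relation}, divide by the power of $\eta$ used above, and pass to the limit. We obtain
\begin{equation}\label{eq:Q}
 Q_{\Phi,i}(t,x_i)=0\qquad(i\in[N]).
\end{equation}

\emph{Step 3: differentiation along the curve.} For each face $\Phi$, consider the pairs $(t,\bz)$ such that $\bz$ minimizes $S$ on $Z_t$ and satisfies~\eqref{eq:Q}. These pairs form a semialgebraic set. By Step~2, the projections of these finitely many sets cover $(0,t_1)$. After decreasing $t_1$, one of the sets therefore contains a semialgebraic $C^1$ curve $(t,\bx(t),\lambda(t))$, $0<t<t_1$. By (P), $\norm{\bx'(t)}_2=O(t^{1/E-1})$. Differentiate $\phi_j(\bx(t))=t$ and average with the weights $\lambda_j(t)$:
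\[
 1=\Big\langle\sum_j\lambda_j(t)\nabla\phi_j(\bx(t)),\ \bx'(t)\Big\rangle
 \le\norm{\bx'(t)}_2\,\min_{Z_t}S^{1/2}.
\]
This is the required lower bound.
\end{proof}

\subsection{The exponent bounds}
\begin{theorem}[Sparse effective {\L}ojasiewicz inequality]\label{thm:main}
Every feasible system of degree at most $d$ carried by $\GG$ satisfies~\eqref{eq:EB} with $\Lo=(12d)^{-\kappa}$. If its coefficients are integers of absolute value at most $H$, then $c$ can be chosen to depend only on $\kappa$, $d$ and $H$. Moreover,
\begin{equation}\label{eq:main}
 d^{\lp(\GG)}\le E(\GG,d)\le(12d)^{\kappa(\GG)}\le(12d)^{\lp(\GG^{(2)})/2},
\end{equation}
and all the bounds of Table~\ref{tab} hold. In particular,
\[
 d^{2^\tau-1}\le\sup_{\td(\GG)\le\tau}E(\GG,d)\le(12d)^{2^\tau-1}.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:few} with $N=\kappa$ to each small subsystem, adding unused variables if necessary. Take the least of the finitely many constants $\gamma$ and $t_0$, with $t_0\le1$. Then~\eqref{eq:reg} holds, and Theorem~\ref{thm:transfer} gives~\eqref{eq:EB}. Up to renaming of variables, there are only finitely many small subsystems with integer coefficients and given $\kappa,d,H$. This proves the assertion about $c$. The remaining upper bounds follow from Lemma~\ref{lem:kappa}.

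For the lower bounds, number a longest path $1,\ldots,L$, and take the classical system
\[
 x_{i+1}-x_i^d=0\quad(i<L),\qquad x_L^d=0 .
\]
Its constraints have at most two variables, and its solutions have $x_1=0$. A point with $x_i=\varepsilon^{d^{i-1}}$ for $i\le L$ has residual $\varepsilon^{d^L}$ and distance at least $\varepsilon$ from $\CX$. Hence $\Lo\le d^{-L}$. This proves~\eqref{eq:main} and the second row of the table. The first row follows from the path on $2^\tau-1$ vertices.

For the third row, take a path with $(w-1)^{\omega+1}$ edges. Put $w$ equally spaced vertices, including both ends, into the root clique. Treat each of the $w-1$ resulting segments in the same way in a child clique. This produces a clique tree of width $w$ and depth $\omega$.
\end{proof}

\section{Convergence rates on compact sets}\label{sec:rates}
Theorem~\ref{thm:main} removes $n$ from the exponent of the convergence rate. To remove it from the constant, we must avoid summing the residuals of all cliques. We bound high moments of each local residual, repair the rare large violations along an elimination forest, and then project. In this section, a system is \emph{normalized} if $\norm{g_j}_1,\norm{h_l}_1\le1$ for all $j,l$. Positive scaling of the constraints does not change the hierarchy.

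\subsection{A kernel with high residual moments}
The next lemma combines the kernel gluing of~\cite[Lemma~4.1]{tt} with a higher-moment form of the variance argument in~\cite[Lemma~6.1]{tt}.

\begin{lemma}\label{lem:kernel}
There is $C_0=C_0(w,d,k)\ge1$ with the following property. Let the system be normalized, let $s\ge2$ be a power of two, and let $r\ge C_0s$. For every $\by\in\FF_r^{\QQ}$, there is a probability measure $\Gamma$ on $[0,1]^n$ with
\[
 \Big|y_\alpha-\int\bx^\alpha d\Gamma\Big|\le\frac{C_0s}{r}\quad(\alpha\in A_k),\qquad
 \norm{\rho_a}_{L^s(\Gamma)}\le\frac{C_0s}{r}\quad(a\in[m]).
\]
\end{lemma}
\begin{proof}
Increasing $d$, we may assume $d\ge k$. Let $r\ge2wds$, and put $q=\lfloor r/(2ws)\rfloor\ge r/(4ws)$ and $R=2w$. Constants denoted by $C$ depend only on $w$ and $d$.

\emph{Step 1: the kernel.} Let $D(\theta)=\sin(q\theta/2)/\sin(\theta/2)$. The generalized Jackson kernel $u$ is the multiple of $D^{s+2}$ with mean one on $[-\pi,\pi]$. It has the form $1+2\sum_{j=1}^{sq}u_j\cos j\theta$. We have $|D|\le\pi/|\theta|$ and $\int_{-\pi}^\pi D^2=2\pi q$, and $D\ge2q/\pi$ for $|\theta|\le\pi/q$. Therefore
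\[
 \frac1{2\pi}\int_{-\pi}^{\pi}|\theta|^su(\theta)\,d\theta
 \le\frac{\pi^s\cdot2\pi q}{(2\pi/q)(2q/\pi)^{s+2}}\le(8/q)^s.
\]
Let $T_j$ be the Chebyshev polynomials, let $\varpi$ be the Chebyshev probability measure on $[-R,R]$, and put
\[
 K(t,x)=1+2\sum_ju_jT_j(t/R)T_j(x/R).
\]
For $x=R\cos\psi$, the measure $K(t,x)\,d\varpi(t)$ is the law of $R\cos(\psi+\theta)$, where $\theta$ has density $u/(2\pi)$. Thus, for $t,x\in[-R,R]$,
\begin{equation}\label{eq:K}
 K(t,x)\ge0,\qquad\int K(t,x)\,d\varpi(t)=1,\qquad\int|t-x|^sK(t,x)\,d\varpi(t)\le(8R/q)^s.
\end{equation}
Let $K_a(\bt,\bx)=\prod_{i\in I_a}K(t_i,x_i)$, and let $\varpi_a$ be the product measure on $[-R,R]^{I_a}$. The integral operator of $K_a$ is diagonal in the Chebyshev basis, so it does not raise degrees.

\emph{Step 2: certificates.} By the Markov--Luk\'acs theorem, for each $\bt\in[-R,R]^{I_a}$,
\[
 K_a(\bt,\cdot)=\sum_{B\subseteq I_a}\sigma_B\pi_B,\qquad\pi_B=\prod_{i\in B}(1-x_i^2/R^2),
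\]
where the $\sigma_B$ are sums of squares and each term has degree at most $wsq\le r/2$. Since $\norm{\pi_B-1}_1\le e^{1/4}-1<1/3$, fact (F1) puts both $\pi_B$ and $2\pi_B-1$ in $\QQ_{a,2|B|}$. Hence the functional $L_\bt(P)=\ell_a(K_a(\bt,\cdot)P)$ is nonnegative on squares of degree at most $sd$.

Call $g$ a \emph{test polynomial} if it is an assigned $g_j$ or $\pm h_l$, or one of $x_i$ and $(1-x_i)/2$ with $i\in I_a$. The last two lie in $\QQ_{a,2}$, and always $\norm g_1\le1$. Let $v_B$ be the binomial series of $\sqrt{1+(\pi_B-1)}$, truncated after the power $q$. Then $\deg v_B\le2wq$. The omitted tail has coefficient norm at most $3^{-q}/4$, so $\norm{\pi_B-v_B^2}_1\le\delta:=3^{-q}$. By (F1), the identity
\[
 \pi_B(g+2\delta)=v_B^2g+\bigl(\delta+(\pi_B-v_B^2)g\bigr)+\delta(2\pi_B-1)
\]
is a certificate of degree at most $4wq+d+1$. Multiply it by $\sigma_B$ and sum over $B$. As $wsq+4wq+d+1\le2r$, this gives $K_a(\bt,\cdot)(g+2\delta)\in\QQ_{a,2r}+\JJ_{a,2r}$. Since $2\delta\le1/q$,
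\begin{equation}\label{eq:almost}
 L_\bt(g)\ge-L_\bt(1)/q .
\end{equation}

\emph{Step 3: local measures.} By~\eqref{eq:K}, $d\mu_a=L_\bt(1)\,d\varpi_a$ is a probability measure. Where $L_\bt(1)>0$, put $\bar L_\bt=L_\bt/L_\bt(1)$ and
\[
 \varepsilon_a(\bt)=\frac1q+\max_{|\alpha|\le d}\bigl|\bt^\alpha-\bar L_\bt(\bx^\alpha)\bigr|.
\]
By~\eqref{eq:almost}, $g(\bt)\ge-\varepsilon_a(\bt)$ for all test polynomials $g$ at once. Repeated use of the Cauchy--Schwarz inequality gives $|\bar L_\bt(P)|^s\le\bar L_\bt(P^s)$ for $\deg P\le d$. Consequently
\[
 \int|\bt^\alpha-\bar L_\bt(\bx^\alpha)|^s\,d\mu_a\le\ell_a(H_\alpha),\qquad
 H_\alpha(\bx)=\int(\bt^\alpha-\bx^\alpha)^sK_a(\bt,\bx)\,d\varpi_a(\bt).
\]
The polynomial $H_\alpha$ has degree at most $sd\le r$. Monomials of degree at most $d$ are $dR^{d-1}$-Lipschitz on $[-R,R]^{I_a}$. So~\eqref{eq:K} gives $0\le H_\alpha\le w(8dR^d/q)^s$ on the unit cube, and (F2) gives $\ell_a(H_\alpha)\le(C/q)^s$. Summing over $\alpha$, we obtain
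\begin{equation}\label{eq:eps}
 \norm{\varepsilon_a}_{L^s(\mu_a)}\le C/q .
\end{equation}
If $L_\bt(1)=0$, the Cauchy--Schwarz inequality gives $L_\bt(\bx^\alpha)=0$ for $|\alpha|\le d$. Hence $y_\alpha=\int\bar L_\bt(\bx^\alpha)\,d\mu_a$, and $|y_\alpha-\int\bt^\alpha d\mu_a|\le C/q$.

\emph{Step 4: gluing.} For $S\subseteq I_a$, the $S$-marginal of $\mu_a$ has density $\ell_a(\prod_{i\in S}K(t_i,x_i))$. Adjacent cliques therefore have equal marginals on their intersection, and (F3) gives a joint measure on $[-R,R]^n$. Let $\Gamma$ be its image under coordinatewise clipping to $[0,1]$. The test polynomials $x_i$ and $(1-x_i)/2$ show that clipping moves $\bt_{I_a}$ by at most $2\varepsilon_a$. It thus changes each relevant monomial and constraint by at most $2dR^{d-1}\varepsilon_a$. Both assertions now follow from~\eqref{eq:eps}.
\end{proof}

\subsection{Repair along an elimination forest}
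\begin{lemma}\label{lem:repair}
Let a graph of treedepth at most $\tau$ carry the system. Let $Y\subset[0,1]$ be finite, and suppose that some point of $Y^n$ has residual at most $\varepsilon$. Let $\xi$ be a random point of $Y^n$ at which each constraint is violated by more than $\varepsilon$ with probability at most $\delta$. Then there is a random point $\xi'\in Y^n$ such that $\rho(\xi')\le\varepsilon$ always, and $\Pr[\xi_i'\ne\xi_i]\le|Y|^\tau\delta$ for every $i$.
\end{lemma}
\begin{proof}
Say that a constraint \emph{fails} if it is violated by more than $\varepsilon$. Fix an elimination forest of height at most $\tau$, and let $P_i$ consist of $i$ and its ancestors. The variables of a nonconstant constraint lie on one path from a root. Attach the constraint to the deepest of them.

An assignment in $Y^{P_i}$ is \emph{good} if it extends to the descendants of $i$ so that no constraint attached to $i$ or to a descendant fails. Otherwise it is \emph{bad}. Subtrees of different children interact only through $P_i$. Hence every bad assignment has a \emph{witness}: either a failing constraint attached to $i$, or a child $i'$ such that all extensions to $P_{i'}$ are bad. Fix one witness for each bad assignment.

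Keep the coordinate $\xi_i$ if $\xi_{P_j}$ is good for every $j\in P_i$. If $i$ is not kept but its parent $j$ is, overwrite the subtree of $i$ with an extension that shows $\xi_{P_j}$ to be good. If a root is not kept, overwrite its tree with the given point of residual at most $\varepsilon$. No constraint fails at the resulting point $\xi'$.

Now fix $i$. Read the coordinates of $\xi$ along $P_i$, starting at the root, until the assignment read so far is bad. From there follow the witnesses, reading one coordinate per level, until a failing constraint is named. This procedure is a decision tree with branching $|Y|$ and depth at most $\tau$. It can therefore name at most $|Y|^\tau$ different constraints. If $i$ is not kept, one of these fails at $\xi$, and a union bound completes the proof.
\end{proof}

\subsection{Dimension-free rates}
\begin{theorem}\label{thm:rate}
Let a normalized system of degree at most $d$ satisfy~\eqref{eq:EB} and be carried by a graph of treedepth $\tau$. For the hierarchy on any clique tree with $m$ cliques and width $w$,
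\[
 \bd_{k,r}^{\TT}\le\bd_{k,r}^{\QQ}\le C(1+c)\Big(\frac\Lambda r\Big)^{\Lo},\qquad
 \Lambda=\min\{\log_2(2m),\ \tau\log_2(2r)\},
\]
where $C$ depends only on $w$, $d$ and $k$.
\end{theorem}
\begin{proof}
Let $s$ be a power of two with $2\Lambda\le s\le4\Lambda$. Since $\bd_{k,r}^{\QQ}\le2$, we may assume $r\ge C_0s$. Given $\by\in\FF_r^{\QQ}$, let $\bx$ be a random point with the law $\Gamma$ of Lemma~\ref{lem:kernel}. Fix a semialgebraic nearest-point map onto $\CX$. Monomials of degree at most $k$ are $k$-Lipschitz on the cube.

Suppose first that $\Lambda=\log_2(2m)$. Then
\[
 \mathbb E\,\rho(\bx)\le\Big(\sum_a\mathbb E\,\rho_a(\bx)^s\Big)^{1/s}\le m^{1/s}\,\frac{C_0s}{r}\le\frac{2C_0s}{r} .
\]
By~\eqref{eq:EB} and Jensen's inequality, projecting $\bx$ onto $\CX$ changes each moment by at most $kc(2C_0s/r)^{\Lo}$.

Suppose now that $\Lambda=\tau\log_2(2r)$. Round $\bx$ to a point $\xi\in Y^n$, where $Y=\{0,1/r,\ldots,1\}$. Rounding changes each constraint by at most $d/r$ and each moment by at most $k/r$. Put $\varepsilon=(2C_0s+d)/r$. By Markov's inequality, each constraint is violated at $\xi$ by more than $\varepsilon$ with probability at most $\delta=2^{-s}\le(2r)^{-2\tau}$. A rounded point of $\CX$ has residual at most $\varepsilon$. Lemma~\ref{lem:repair} therefore applies, and $|Y|^\tau\delta\le1/r$. Replacing $\xi$ by $\xi'$ changes each moment by at most $k/r$. Projecting $\xi'$ onto $\CX$ changes it by at most $kc\varepsilon^{\Lo}$.

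In both cases, adding the errors and using $\Lambda/r\le(\Lambda/r)^{\Lo}$ gives the bound.
\end{proof}

\begin{corollary}\label{cor:free}
Every system of degree at most $d$ and treedepth at most $\tau$ satisfies $\bd_{k,r}^{\QQ}=O(r^{-\Lo})$ with $\Lo=(12d)^{1-2^\tau}$. If its coefficients are integers of absolute value at most $H$, then
\[
 \bd_{k,r}^{\QQ}\le C(w,\tau,d,k,H)\Big(\frac{\log_2(2r)}{r}\Big)^{\Lo},
\]
whatever the numbers of variables, cliques and constraints.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:rate}. In the integer case, dividing the constraints by $H\binom{w+d}{d}$ normalizes the system and changes $c$ by a bounded factor.
\end{proof}

\subsection{Why bounded treedepth is needed}
In both examples below, the cliques are the edges of a path. The pseudo-moments come from probability measures on the local feasible sets whose shared moments agree through degree $2r$. They therefore belong to $\FF_r^{\TT}$.

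\begin{example}[The convergence exponent degrades]\label{ex:powers}
Let $d\ge2$ and $L\ge1$. On a path with $2L+1$ vertices, impose $x_{i+1}=x_i^d$ and $z_{i+1}=z_i^d$ for $i\le L$, where $x_{L+1}=z_{L+1}=v$ is the middle variable. On $\CX$ we have $x_1=z_1=v^\theta$ with $\theta=d^{-L}$.

Let $e_r$ be the error of best uniform approximation of $v^\theta$ on $[0,1]$ by polynomials of degree $2r$. By duality, there are probability measures $\mu^\pm$ on $[0,1]$ with equal moments through degree $2r$ and with $\int v^\theta\,d(\mu^+-\mu^-)=2e_r$. Give $v$ the law $\mu^+$ in the left half of the path and the law $\mu^-$ in the right half. The pseudo-moments of $x_1$ and $z_1$ then differ by $2e_r$, so $\bd_{1,r}^{\TT}\ge e_r$. Bernstein's theorem~\cite{bernstein} on the approximation of $|u|^{2\theta}$ on $[-1,1]$ gives $e_r\ge c_\theta r^{-2\theta}$ with $c_\theta>0$. Taking $L=2^{\tau-1}-1$ shows that the exponent in Corollary~\ref{cor:free} must be doubly exponentially small in $\tau$.
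\end{example}

\begin{example}[A uniform error bound is not enough]\label{ex:leak}
On a path with $n$ vertices, impose
\[
 x_1\le\tfrac13,\qquad(x_i-\tfrac13)(x_i-\tfrac23)\ge0\quad(i\le n),\qquad
 (x_i-\tfrac12)(x_{i+1}-\tfrac12)\ge0\quad(i<n).
\]
Then $\CX=[0,\frac13]^n$. If $\rho(\bx)<1/100$, each $x_i$ is within $6\rho(\bx)$ of $[0,\frac13]\cup[\frac23,1]$, so $|x_i-\frac12|>1/10$. All coordinates must then lie below $\frac12$. Hence $\dist(\bx,\CX)\le100\rho(\bx)$ on the cube, for every $n$.

Lagrange interpolation at the $2r+1$ Chebyshev extreme points $u_j$ of $[0,\frac13]$ gives $P(1)=\sum_jc_jP(u_j)$ for $\deg P\le2r$. The $c_j$ alternate in sign, $\sum_jc_j=1$, and $\sum_j|c_j|=T_{2r}(5)\le100^r$. Let $A$ be the sum of the positive $c_j$, and put $\beta=1-1/A$. The normalized positive and negative parts are probability measures $\mu^\pm$ on $[0,\frac13]$. The measures $\mu^+$ and $\beta\mu^-+(1-\beta)\delta_1$ have the same moments through degree $2r$. On the clique $\{i,i+1\}$, take
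\[
 \beta^{i-1}\,\mu^-\otimes\mu^++(1-\beta^{i-1})\,\delta_{(1,1)} .
\]
These measures are locally feasible and consistent. The pseudo-moment of $x_n$ is at least $1-\beta^{n-1}$. If $n>100^r$, it follows that $\bd_{1,r}^{\TT}\ge1-1/e-1/3>1/4$. On this family, the order needed for error $1/4$ is therefore $\Theta(\log n)$, where the upper bound comes from Theorem~\ref{thm:rate}.
\end{example}

\begin{theorem}\label{thm:dichotomy}
Let $\mathscr G$ be a class of graphs closed under subgraphs, and let $\mathcal C\in\{\QQ,\TT\}$. For systems carried by members of $\mathscr G$, the following are equivalent.
\begin{itemize}
\item[(i)] The graphs in $\mathscr G$ have bounded treedepth.
\item[(ii)] For every $d$, the systems of degree at most $d$ have a common {\L}ojasiewicz exponent.
\item[(iii)] For every $d$, there is $\theta>0$ such that $\bd_{k,r}^{\mathcal C}=O(r^{-\theta})$ for each system of degree at most $d$, each clique tree and each $k$.
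\item[(iv)] For all $w,d,k,c$, we have $\bd_{k,r}^{\mathcal C}\to0$ uniformly over clique trees of width at most $w$ and normalized systems of degree at most $d$ with $\dist(\cdot,\CX)\le c\rho$ on the cube.
\end{itemize}
\end{theorem}
\begin{proof}
Condition (i) implies the others by Theorems~\ref{thm:main} and~\ref{thm:rate}. If (i) fails, then $\mathscr G$ contains every path, because $\td\le\lp$. In that case~\eqref{eq:main} refutes (ii), and Example~\ref{ex:powers} refutes (iii). Example~\ref{ex:leak}, with its constraints divided by $3$, refutes (iv).
\end{proof}

\section{Correlative sparsity with polynomial matrix constraints}\label{sec:matrix}
We now also admit constraints $G_j(\bx)=\sum_\alpha G_{j,\alpha}\bx^\alpha\succeq0$, where $G_j$ is symmetric of size at most $p$ and degree at most $d$. The variables of such a constraint are those of all its entries. Its violation is $\max\{0,-\lambda_{\min}(G_j(\bx))\}$. It is normalized if $\sum_\alpha\norm{G_{j,\alpha}}\le1$ in the operator norm. As in~\cite[Section~6.1]{tt}, the local quadratic module gains the terms $\bv^TG_j\bv$, where $\bv$ is a polynomial vector in the clique variables and $2\deg\bv+\deg G_j\le2r$.

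\begin{theorem}\label{thm:matrix}
A feasible system with matrix constraints that is carried by $\GG$ satisfies~\eqref{eq:EB} with $\Lo=(12pd)^{-\kappa(\GG)}$. The bound of Theorem~\ref{thm:rate} holds for the sparse matrix quadratic module, with $C$ independent of $p$.
\end{theorem}
\begin{proof}
Let $e_i(G)$ be the $i$th elementary symmetric function of the eigenvalues of a symmetric matrix $G$. These are the coefficients of $\det(G+uI)$, so $G\succeq0$ if and only if all $e_i(G)\ge0$. The polynomials $e_i(G_j(\bx))$ have degree at most $pd$ and involve only the variables of $G_j$. If $G_j(\bx)$ has violation $\varepsilon$, then $e_i(G_j(\bx)+\varepsilon I)\ge0$. Since $e_i$ is Lipschitz on bounded sets, $e_i(G_j(\bx))\ge-C'\varepsilon$ on the cube, for a constant $C'$. The residual of the scalar system is thus at most a constant multiple of $\rho$, and Theorem~\ref{thm:main} gives the first assertion.

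For the second, add to the test polynomials of Lemma~\ref{lem:kernel} all polynomials $\bv^TG_j\bv$ with $\bv$ a constant Euclidean unit vector. Each has coefficient norm at most one, and its products with sums of squares belong to the matrix module. The bound $g(\bt)\ge-\varepsilon_a(\bt)$ holds for all of them at once, so it bounds the violation of $G_j$. This violation has the same Lipschitz bounds as a normalized scalar constraint. The rest of Lemma~\ref{lem:kernel}, Lemma~\ref{lem:repair} and the proof of Theorem~\ref{thm:rate} apply unchanged.
\end{proof}

For a fixed system this gives $O(r^{-\Lo})$. It removes the logarithm from~\cite[Theorem~6.2]{tt} without the additional localizing matrices of~\cite[Corollary~6.3]{tt}.

\section{Conclusion}
The slope of a sparse system is attained on a subsystem whose variables span the line graph of a tree. Regularity of these subsystems passes to the whole system with no loss in the exponent. This determines the worst-case {\L}ojasiewicz exponent, up to a constant factor in the base, for each treedepth and for two-variable constraints on each graph. Under constraints, the width of the clique tree controls the size of a relaxation, while the treedepth decides whether its accuracy can be independent of the number of variables.

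Two gaps remain. When constraints have three or more variables, $\kappa(\GG)$ can be exponentially larger than $\lp(\GG)$, and we do not know whether $E(\GG,d)\le d^{O(\lp(\GG))}$ holds for all graphs and all $d\ge2$. Also, the convergence exponents in Corollary~\ref{cor:free} and Example~\ref{ex:powers} are both doubly exponentially small in $\tau$, but they do not match.

\end{document}
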